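\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hR}{\widehat{R}}

\begin{document}
\title{Exact Fluctuations of the Neural Rate-Distortion Estimator With Applications to Finite Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimate of the rate-distortion function can serve as a benchmark for compressors only if its error is understood. Lei, Hassani and Saeedi Bidokhti proved that their neural estimator, NERD, is strongly consistent. We determine its fluctuations for powers of Lipschitz distortion measures that grow with distance, including squared error. NERD is asymptotically normal around $R(D)$, with variance equal to the source dispersion, if and only if the $k$th largest probability of a unit lattice cube is $o(k^{-2})$. In $\RR^m$ a finite $m$th moment is sufficient, and no lower moment is. Under the same condition NERD is efficient and obeys a law of the iterated logarithm, which gives the exact almost sure rate of convergence and its constant. The central limit theorem persists for finite generators with Monte Carlo sampling. For bounded sources in dimension $m\ge2$, with $n$ data samples and $M$ latent samples, the estimator is an i.i.d.\ average up to a remainder of order $n^{-(m+2)/(2m+2)}+M^{-1-2/m}$. Both exponents are optimal.
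\end{abstract}

\section{Introduction}

Learned compressors are built for sources that are known only through samples, so the limit against which they are judged has to be estimated as well. For a source $X\sim P$ and a distortion measure $\dist$, this limit is the rate-distortion function
\begin{equation}
R(D):=\inf_{P_{Y|X}:\ \EE[\dist(X,Y)]\le D} I(X;Y).
\label{eq:RD}
\end{equation}
The neural estimator of the rate-distortion function (NERD) of Lei, Hassani and Saeedi Bidokhti \cite{lei} minimizes an empirical dual form of \eqref{eq:RD} over the output laws of a generator network. Their main theorem \cite[Thm.~1]{lei} states that NERD converges to $R(D)$ almost surely when the alphabets are $\RR^m$ and $\dist$ is Lipschitz in both arguments.

\subsection{Consistency Gives No Error Bars}
Three errors separate the computed value from $R(D)$, even if training finds a global minimum. The first is the ordinary fluctuation of a sample average. The second is overfitting, which lowers the estimate because the generator is fitted and evaluated on the same data. The third comes from using a finite network and finitely many latent samples, and raises the estimate. A consistency theorem does not say which of these dominates. We find exactly when overfitting is negligible compared with the sampling fluctuation, and how large the generator has to be for the third error to be negligible too.

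\subsection{Related Work}
Harrison and Kontoyiannis \cite{hk} proved strong consistency of plug-in estimators under broad conditions, without rates. Yang and Mandt \cite{ym} gave sample-based upper and lower bounds on $R(D)$, and \cite{survey} is a recent survey of neural methods. The closest quantitative result is due to Yang, Eckstein, Nutz and Mandt \cite[Prop.~4.3]{wgd}. For squared error and sub-Gaussian sources, they show that reproduction laws with $M$ atoms estimate the Lagrangian at a fixed slope with error $O(n^{-1/2}+M^{-1/2})$. We work at a fixed distortion level, identify the leading error term, and replace sub-Gaussianity by a necessary and sufficient condition. For bounded sources and $m\ge2$ we improve $M^{-1/2}$ to $M^{-1-2/m}$.

The variance in our limit theorems is the minimal coding variance, or dispersion, of lossy source coding \cite{kont,ik,kv}. For entropy on countable alphabets there is no universal rate of convergence \cite{ak}, and sufficient tail conditions for asymptotic normality are known \cite{zz}. Central limit theorems are also known for entropic optimal transport \cite{mnw,dbglnw}, where neither marginal is optimized.

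The proofs borrow several ideas. The optimality conditions are Csisz\'ar's \cite{csiszar}. Controlling a mixture likelihood by the entropy of a convex hull follows van de Geer \cite{vdg}, and we use the offset symmetrization of \cite{lrs}. Errors of order $1/M$ for $M$-component mixtures appear in \cite{lb}. The further gain from stratification goes back to Makovoz \cite{makovoz}, and we stratify along a Hilbert curve as in \cite{ho}. Our blocking argument adapts a standard technique for the law of the iterated logarithm in Banach spaces \cite{lt}. The step that handles unbounded sources is a localization of the optimal reproduction law, which splits the overfitting error into separate problems on unit cubes.

\subsection{Contributions}
\begin{itemize}
\item We give a necessary and sufficient condition on the source for NERD to satisfy a central limit theorem centered at $R(D)$ (Theorem~\ref{thm:main}).
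\item Under this condition we sharpen strong consistency to a law of the iterated logarithm, and we show that NERD is asymptotically efficient (Theorem~\ref{thm:main} and Corollary~\ref{cor:eff}).
\item We extend the central limit theorem to finite networks with Monte Carlo sampling, which \cite[Thm.~1]{lei} does not cover, and bound the remainder for bounded sources (Theorem~\ref{thm:finite}).
\item We construct one Lipschitz distortion measure that attains both exponents of the remainder (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Notation}
Logarithms are natural and $\mu f:=\int f\,d\mu$. The samples $X_1,X_2,\dots$ are i.i.d.\ with law $P$ on $\RR^m$, and $P_n$ is the empirical law of the first $n$. For $k\in\mathbb Z^m$ let $I_k=k+[0,1)^m$ and $p_k=P(I_k)$. The $k$th largest of these probabilities is $p_{(k)}$. Positive constants $c,C$ may change from line to line. They may depend on $m,P,\dist,D$, but not on $n$, $M$ or a cube index. ``With high probability'' means with probability tending to one. Throughout,
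\[
\alpha:=\frac{m}{2m+2}<\frac12 .
\]

\section{Problem Formulation}

Both alphabets are $\RR^m$. The following assumption is in force except in Section~\ref{sec:growth}.

\begin{assumption}\label{as}
We have $\dist=\rho^q$ for some $q\ge1$, where $\rho\ge0$ is Lipschitz in both arguments, $\sup_x\rho(x,x)<\infty$, and $\rho(x,y)\ge a\|x-y\|-a'$ for some $a,a'>0$. The level $D$ satisfies $R(D)>0$, and $R(D')<\infty$ for some $D'<D$.
\end{assumption}

The case $q=1$ is the Lipschitz setting of \cite{lei} with growth conditions added. Section~\ref{sec:growth} shows that some such addition is needed. The case $q=2$ includes the squared $\ell^p$ distances used in the experiments of \cite{lei}, which are not Lipschitz.

For a reproduction law $Q$ and $\beta\ge0$, define
\[
\ell_{Q,\beta}(x):=-\log\int e^{-\beta\dist(x,y)}\,Q(dy),\qquad
J_n(Q,\beta):=P_n\ell_{Q,\beta}-\beta D .
\]
As a function of $\beta$, $\ell_{Q,\beta}(x)$ is concave, nondecreasing and zero at the origin. The next lemma is proved in Appendix~\ref{app:aux} for completeness.

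\begin{lemma}[Optimality Conditions, cf.\ \cite{csiszar}]\label{lem:kkt}
There are $\beta^*>0$ and a minimizer $Q^*$ of $Q\mapsto P\ell_{Q,\beta^*}$ with the following properties. Put
\[
K_y(x)=e^{-\beta^*\dist(x,y)},\quad \Phi_Q=\int K_y\,Q(dy),\quad w=\frac1{\Phi_{Q^*}},\quad
\bar\dist=w\int \dist(\cdot,y)K_y\,Q^*(dy).
\]
Then $R(D)=P\log w-\beta^*D$, $P\bar\dist=D$, $0\le\beta^*\bar\dist\le\log w$, and
\begin{equation}
P[wK_y]\le1\ \text{ for all }y,\quad\text{with equality for $Q^*$-almost all }y.
\label{eq:kkt}
\end{equation}
\end{lemma}

We fix such a pair. The tilted information and the dispersion \cite{kv} are
\[
\jmath(x):=\log w(x)-\beta^*D,\qquad V:=\operatorname{Var}\jmath(X).
\]
Thus $P\jmath=R(D)$. The average $P_n\jmath$ is the estimate that one could form if $Q^*$ and $\beta^*$ were known.

\section{Fluctuations of the Neural Estimator}

Let $P_Z$ be an absolutely continuous latent law, and let $Q_\theta$ be the law of $G_\theta(Z)$ for $Z\sim P_Z$.

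\begin{definition}[NERD \cite{lei}]
With $G_\theta$ ranging over ReLU networks of unrestricted size,
\[
\hR_n:=\inf_\theta\ \sup_{\beta\ge0}\ J_n(Q_\theta,\beta).
\]
\end{definition}

The following is our main result. The proofs for this section and the next are in Appendix~\ref{app:proofs}.

\begin{theorem}[Exact Fluctuations of NERD]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] $k^2p_{(k)}\to0$ as $k\to\infty$.
\item[(b)] $V<\infty$ and $\hR_n=P_n\jmath+o_{\PP}(n^{-1/2})$.
\item[(c)] $V<\infty$ and $\sqrt n\,(\hR_n-R(D))$ converges in law to $\mathcal N(0,V)$.
\end{enumerate}
When they hold, almost surely and for either choice of sign,
\begin{equation}
\limsup_{n\to\infty}\ \pm\sqrt{\frac{n}{2\log\log n}}\,\bigl(\hR_n-R(D)\bigr)=\sqrt V .
\label{eq:lil}
\end{equation}
\end{theorem}

Condition (a) involves neither $\dist$ nor $D$, and it requires no density. For example, a standard Gaussian source under squared error satisfies (a), and $V=m/2$ for $0<D<m$.

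\begin{remark}
Condition (a) holds if $\EE\|X\|^m<\infty$. Indeed, ordering the cubes by distance from the origin shows that $\sum_k kp_{(k)}<\infty$, and $k^2p_{(k)}\le C\sum_{i\ge k/2}ip_{(i)}$. A density proportional to $(1+\|x\|^2)^{-m}$ has all moments of order less than $m$, but $p_{(k)}\asymp k^{-2}$. Its dispersion is finite by \eqref{eq:tail} below, and yet (c) fails. For $m=1$ this is the Cauchy source.
\end{remark}

\begin{corollary}[Efficiency]\label{cor:eff}
Under (a), NERD is a regular and asymptotically efficient estimator of $R(D)$ at $P$, relative to the submodels $(1+tg)P$ with $g$ bounded and $Pg=0$.
\end{corollary}

The main step is to control the total gain from overfitting,
\[
\Delta_n:=\sup_Q\sum_{i=1}^n\log\bigl(w\Phi_Q\bigr)(X_i)\ \ge0 .
\]
Fix $\gamma\in(\alpha,1/2)$ and put $\psi(t):=\min\{t^\gamma,t^{1-\gamma}\}$.

\begin{proposition}[Overfitting Bound]\label{prop:over}
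For every $n$, $\EE\Delta_n\le C\sum_k\psi(np_k)$. If $P$ has bounded support, then $\EE\Delta_n\le Cn^\alpha$.
\end{proposition}

\section{Finite Networks and Monte Carlo Sampling}

In an implementation the network is finite and the integral over $P_Z$ is a sample mean.

\begin{definition}[Sampled NERD]
Draw $Z_1,\dots,Z_M$ i.i.d.\ from $P_Z$ and keep them fixed. With $G_\theta$ ranging over ReLU networks with one hidden layer of width $M$,
\[
\hR_{n,M}:=\inf_\theta\ \sup_{\beta\ge0}\ J_n\Bigl(\frac1M\sum_{j=1}^M\delta_{G_\theta(Z_j)},\ \beta\Bigr).
\]
\end{definition}

\begin{theorem}[Finite Generators]\label{thm:finite}
Let $M=M_n\to\infty$.
\begin{enumerate}
\item[(i)] If $k^2p_{(k)}\to0$ and $\liminf M_n/n>0$, then $\hR_{n,M}=P_n\jmath+o_{\PP}(n^{-1/2})$.
\item[(ii)] If $P$ has bounded support, then $\hR_n=P_n\jmath+O_{\PP}\bigl(n^{-\frac{m+2}{2m+2}}\bigr)$ and
\[
\hR_{n,M}=P_n\jmath+O_{\PP}\Bigl(n^{-\frac{m+2}{2m+2}}+M^{-1-\frac{2}{\max\{m,2\}}}\Bigr).
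\]
\end{enumerate}
\end{theorem}

For a bounded source with $m\ge2$, sampled NERD is therefore asymptotically normal and efficient as soon as $M_n/n^{m/(2m+4)}\to\infty$. In particular, $M_n=\lceil\sqrt n\rceil$ is enough in every fixed dimension.

\begin{theorem}[Optimality of the Exponents]\label{thm:sharp}
Let $P$ be uniform on $[0,1]^m$. There are $\dist$ and $D$ satisfying Assumption~\ref{as} with $q=1$ for which $\jmath(X)=R(D)$ almost surely and the following hold.
\begin{enumerate}
\item[(i)] With high probability, $\hR_n\le R(D)-c\,n^{-\frac{m+2}{2m+2}}(\log n)^{-6}$.
\item[(ii)] Uniformly in $M$, $\ \hR_{n,M}\ge R(D)+c\,M^{-1-\frac2m}(\log 2M)^{-4}-O_{\PP}\bigl(n^{-\frac{m+2}{2m+2}}\bigr)$.
\end{enumerate}
\end{theorem}

In this example $\sqrt n(\hR_{n,M}-R(D))\to\infty$ in probability whenever $M_n\le n^{m/(2m+4)-\epsilon}$ for some $\epsilon>0$. Hence, for $m\ge2$, the exponent $m/(2m+4)$ is the exact threshold over bounded sources and the distortion measures of Assumption~\ref{as}.

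\section{Discussion and Open Problems}

\subsection{Lipschitz Continuity Alone Is Not Enough}\label{sec:growth}
Let $m\ge3$ and let $P$ be uniform on two disjoint closed unit cubes. Write a point of the support as $(s,u)\in\{0,1\}\times[0,1]^m$. Consider the convex set of $1$-Lipschitz functions $g:[0,1]^m\to[-1,1]$ with $\int e^{-g}\le1$. Let $(g_t)_{t\in\RR}$ be a path in this set that is Lipschitz and dense for the supremum norm. Put $\dist(x,y)=1+|s-\bar y_1|+g_{y_2}(u)$, where $\bar y_1$ is $y_1$ clipped to $[0,1]$, and extend $\dist$ to a nonnegative Lipschitz function.

Let $h$ be the binary entropy and $D=1+1/(1+e)$. Jensen's inequality gives $P\ell_{Q,1}\ge1+\log\frac{2}{1+e^{-1}}$ for every $Q$, so $R(D)\ge\log2-h(D-1)$. For $\delta=cn^{-1/m}$ with $c$ small, the function $g(u)=\min\{\delta,\min_i\|u-u_i\|\}-\delta/4$ belongs to the set, and it equals $-\delta/4$ on the sample. Two equally likely letters with $\bar y_1\in\{0,1\}$ and $g_{y_2}$ approaching $g$ give $\hR_n\le\log2-h(D-1+\delta/4)$. The error is thus at least of order $n^{-1/m}$, although the source is bounded.

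\subsection{Optimization and Dimension}
Like \cite[Thm.~1]{lei}, our results concern the global minimum of the objective. They do not show that stochastic gradient descent finds it, and they do not treat latent samples that are redrawn at each step. We have not tracked how the constants grow with $m$ and with the rate, so the results do not remove the high-rate limitations discussed in \cite{lei}. It is also open whether a bias correction can restore asymptotic normality when (a) fails.

\section{Conclusion}
For sources of finite dispersion, NERD agrees to first order with the sample mean of the tilted information exactly when $k^2p_{(k)}\to0$. This yields its limit law, its efficiency and its exact almost sure rate. For bounded sources, a generator with $o(\sqrt n)$ hidden units and latent samples has the same limit law.

\appendices

\section{Proofs}\label{app:proofs}

We use Lemmas~\ref{lem:slope}--\ref{lem:seq} of Appendix~\ref{app:aux}, whose proofs do not depend on this appendix. Assumption~\ref{as} gives $\sigma>0$ such that
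\begin{equation}
K_y(x)\le Ce^{-3\sigma\|x-y\|},\qquad K_y(x)\ge c\ \text{ if }\|x-y\|\le\sqrt m .
\label{eq:kernel}
\end{equation}
Also, $\dist$ is $Cr^{q-1}$-Lipschitz on $\{\|x-y\|\le r\}$ for $r\ge1$.

\subsection{Proof of Proposition~\ref{prop:over}}
Let $\hat Q$ attain the supremum defining $\Delta_n$. It exists because $K_y(X_i)\to0$ as $\|y\|\to\infty$: a maximizer exists among subprobability measures by compactness, and it must have full mass. Define
\[
\tilde p_k:=\max_jp_je^{-\sigma\|j-k\|},\qquad t_k:=n\tilde p_k\ge np_k.
\]
Since $\psi(\lambda t)\le\lambda^\gamma\psi(t)$ for $\lambda\le1$,
\begin{equation}
\sum_k\psi(t_k)\le\sum_j\sum_k\psi\bigl(np_je^{-\sigma\|j-k\|}\bigr)\le C\sum_j\psi(np_j).
\label{eq:env}
\end{equation}
Let $(\mu,Q)$ be $(P,Q^*)$ or $(P_n,\hat Q)$. By \eqref{eq:kernel} and Lemma~\ref{lem:loc}, for $x\in I_k$ and $r\ge0$,
\begin{equation}
\int_{\|y-k\|\ge r}K_y(x)\,Q(dy)\le e^{-\sigma r}\zeta_k(\mu),\qquad
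\zeta_k(\mu):=C\sum_je^{-2\sigma\|j-k\|}\mu(I_j).
\label{eq:far}
\end{equation}
We have $\EE\zeta_k(P_n)=\zeta_k(P)\le C\tilde p_k$. Lemma~\ref{lem:loc} also gives $P[w\one_{I_k}]\le C$. Write $\Delta_n=\sum_k\Delta_{n,k}$, where $\Delta_{n,k}=\sum_{i:X_i\in I_k}\log(w\Phi_{\hat Q})(X_i)$.

\emph{Light cubes ($t_k\le1$).} On $I_k$, \eqref{eq:far} with $r=0$ gives
\[
\log(w\Phi_{\hat Q})=\log(w/n)+\log(n\Phi_{\hat Q})\le\gamma^{-1}(w/n)^\gamma+n\zeta_k(P_n).
\]
By H\"older's inequality, $nP[(w/n)^\gamma\one_{I_k}]\le C(np_k)^{1-\gamma}$. Moreover $n^2\EE[P_n(I_k)P_n(I_j)]\le n^2p_kp_j+np_k\one_{\{j=k\}}$. Hence
\begin{equation}
\EE\Delta_{n,k}\le C(np_k)^{1-\gamma}+Cnp_k(t_k+1)\le C\psi(t_k).
\label{eq:light}
\end{equation}

\emph{Heavy cubes ($t_k>1$).} Put $r_k=1+\sigma^{-1}\log t_k$ and $\Phi_Q^k=\int_{\|y-k\|<r_k}K_y\,Q(dy)$. On $I_k$ define
\[
w_k=\frac{1}{\Phi^k_{Q^*}+\zeta_k(P)/t_k},\qquad f_k=w_k\bigl(\Phi^k_{\hat Q}+\zeta_k(P_n)/t_k\bigr).
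\]
The function $w_k$ is deterministic. By \eqref{eq:far}, $w_k\le w\le w_k(1+Cw/n)$ and $w_k\Phi_{\hat Q}\le f_k$. Therefore
\begin{align}
\Delta_{n,k}&\le CP_n[w\one_{I_k}]+\sum_{i:X_i\in I_k}\log f_k(X_i),\label{eq:h1}\\
nP[f_k\one_{I_k}]&\le nP[w\Phi_{\hat Q}\one_{I_k}]+Cn\zeta_k(P_n)/t_k.\label{eq:h2}
\end{align}
The first term on the right of \eqref{eq:h1} and the last term of \eqref{eq:h2} have expectation at most $C$.

The function $f_k$ is a positive mixture of $w_k$ and the functions $w_kK_y$ with $\|y-k\|<r_k$. The logarithms of these generators are $\Lambda_k$-Lipschitz in $x\in I_k$ and in $y$, with $\Lambda_k=Cr_k^{q-1}\ge1$. Here we use that positive mixing preserves a bound on the Lipschitz constant of the logarithm. Split $I_k$ into at most $C\Lambda_k^m$ subcubes of diameter at most $1/\Lambda_k$.

Fix a subcube $B$ with $P(B)>0$. Let $\mu=P(\cdot\,|\,B)$ and $N=nP_n(B)$. After division by their $\mu$-means, the generators take values in $[1/e,e]$ on $B$ and are $C\Lambda_k$-Lipschitz in $y$ for the supremum norm. They satisfy the hypothesis of Lemma~\ref{lem:lik} with $A=Cr_k^q$, and $f_k/\mu f_k$ is one of their mixtures. Using $\log u\le u-1$ with $u=nP[f_k\one_B]/N$, we get
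\[
\sum_{i:X_i\in B}\log f_k(X_i)\le\sum_{i:X_i\in B}\log\frac{f_k(X_i)}{\mu f_k}+N\log\frac{N}{nP(B)}+nP[f_k\one_B]-N .
\]
This also holds when $N=0$. Given $N$, the points in $B$ are i.i.d.\ with law $\mu$. By Lemma~\ref{lem:lik} and Jensen's inequality, the first term on the right has expectation at most $C(A^2t_k)^\alpha$. The second has expectation at most $\operatorname{Var}(N)/\EE N\le1$. Summing over $B$ and using \eqref{eq:h1} and \eqref{eq:h2},
\begin{equation}
\Delta_{n,k}\le nP[w\Phi_{\hat Q}\one_{I_k}]-nP_n(I_k)+T_k,\qquad \EE T_k\le Cr_k^Ct_k^\alpha\le C\psi(t_k).
\label{eq:heavy}
\end{equation}

\emph{Summation.} By \eqref{eq:kkt}, $P[w\Phi_{\hat Q}]\le1$. The first two terms of \eqref{eq:heavy}, summed over the heavy cubes, are thus at most the number of samples in light cubes. This number has expectation at most $\sum_{t_k\le1}\psi(t_k)$. Now \eqref{eq:env}, \eqref{eq:light} and \eqref{eq:heavy} prove the first claim.

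If $P$ has bounded support, Lemma~\ref{lem:loc} confines $Q^*$ and $\hat Q$ to a fixed ball. Apply the argument for heavy cubes to each of the finitely many cubes with $p_k>0$, taking $r_k$ to be a large constant and omitting the terms $\zeta_k$. This gives $\EE\Delta_n\le Cn^\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $h_n(\beta)=J_n(Q^*,\beta)$. Then $h_n(\beta^*)=P_n\jmath$, and $h_n'(\beta^*)=(P_n-P)\bar\dist\to0$ almost surely. By Lemma~\ref{lem:slope}(i), $h_n$ is eventually $c$-strongly concave near $\beta^*$. Also $\hR_n\ge\inf_QJ_n(Q,\beta^*)=P_n\jmath-\Delta_n/n$. By Lemma~\ref{lem:slope}(ii) and (iii), almost surely for all large $n$,
\begin{equation}
P_n\jmath-\frac{\Delta_n}{n}\ \le\ \hR_n\ \le\ \sup_\beta h_n(\beta)\ \le\ P_n\jmath+C\bigl((P_n-P)\bar\dist\bigr)^2 .
\label{eq:sandwich}
\end{equation}
If $V<\infty$, then $\bar\dist\in L^2(P)$ by Lemma~\ref{lem:kkt}, and the last term is $O_{\PP}(1/n)$.

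\emph{(a) implies (b).} For $s\ge1$, the bound $P[w\one_{I_k}]\le C$ gives
\begin{equation}
P(w>s)\le P\min\{1,w/s\}\le\sum_k\min\{p_k,C/s\}\le\frac Cs\sum_k\psi(sp_k).
\label{eq:tail}
\end{equation}
Under (a), this is $o(s^{-1/2})$ by Lemma~\ref{lem:seq}. So $\log w$ has an exponential tail, and $V<\infty$. Proposition~\ref{prop:over} and Lemma~\ref{lem:seq} give $\EE\Delta_n=o(\sqrt n)$. Now (b) follows from \eqref{eq:sandwich}.

\emph{(b) and (c) are equivalent.} The classical central limit theorem shows that (b) implies (c). Under (c), the pair $\sqrt n(\hR_n-R(D),\,P_n\jmath-R(D))$ is tight. Every subsequential limit $(\xi,\xi')$ satisfies $\xi\le\xi'$ by \eqref{eq:sandwich}, and $\EE\xi=\EE\xi'=0$. Hence $\xi=\xi'$, which gives (b).

\emph{(b) implies (a).} Let $\log H=4+2\beta^*\sup_x\dist(x,x)$. Let $N'$ count the indices $i\le n$ with $w(X_i)>Hn$, and select $N=\min\{N',\lfloor\sqrt n\rfloor\}$ of them. Put
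\[
Q=\Bigl(1-\frac Nn\Bigr)Q^*+\frac1n\sum_{i\text{ selected}}\delta_{X_i}.
\]
For large $n$ we have $\ell_{Q,\beta}\le\ell_{Q^*,\beta}+2N/n$ everywhere, for all $\beta$.

Suppose $|\beta-\beta^*|\le\beta^*/\log(Hn)$. For a selected point, concavity and monotonicity in $\beta$ give
\[
\ell_{Q^*,\beta}(X_i)\ge\min\{1,\beta/\beta^*\}\log w(X_i)\ge\log(Hn)-1 .
\]
On the other hand, $\ell_{Q,\beta}(X_i)\le\log n+2\beta^*\dist(X_i,X_i)$. Each selected term thus decreases by at least $3$, and $J_n(Q,\beta)\le h_n(\beta)-N/n$.

For all other $\beta$, local strong concavity, global concavity and $h_n'(\beta^*)=O_{\PP}(n^{-1/2})$ give $h_n(\beta)\le P_n\jmath-c/\log^2n$ simultaneously, with high probability. Since $N\le\sqrt n$, this implies $J_n(Q,\beta)\le P_n\jmath-N/n$ for those $\beta$. By Lemma~\ref{lem:slope}(iii), $\hR_n\le\sup_\beta h_n(\beta)-N/n$ with high probability.

Now (b) and \eqref{eq:sandwich} force $N=o_{\PP}(\sqrt n)$. As $N'$ is binomial with mean $nP(w>Hn)$, it follows that $P(w>s)=o(s^{-1/2})$ as $s\to\infty$.

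Call $j$ a \emph{peak} if $\tilde p_j=p_j$. By \eqref{eq:far}, $1/w\le C\tilde p_j$ on $I_j$. Therefore
\[
\sum_{j\text{ peak}:\ p_j\le t}p_j\le P\bigl(w\ge1/(Ct)\bigr)=o(\sqrt t).
\]
By the triangle inequality, any $j$ attaining the maximum in the definition of $\tilde p_k$ is a peak. So \eqref{eq:env} holds with $j$ restricted to peaks. Lemma~\ref{lem:seq}, applied to the peaks, gives
\[
\sum_k\psi(np_k)\le C\sum_{j\text{ peak}}\psi(np_j)=o(\sqrt n).
\]
A second application of Lemma~\ref{lem:seq} yields (a).

\emph{Proof of \eqref{eq:lil}.} By \eqref{eq:sandwich} and the Hartman--Wintner law of the iterated logarithm for $\jmath$ and $\bar\dist$, it suffices to show that $\Delta_n=o(\sqrt{n\log\log n})$ almost surely.

Define $\Delta$ for any segment of the sample in the same way as $\Delta_n$. It is subadditive under concatenation, and its value on a single point $x$ is at most $\log w(x)$. Since $\Delta_n/n$ is a convex function of $P_n$, it is a nonnegative reverse submartingale for the exchangeable filtration. Doob's inequality gives
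\[
\PP\Bigl(\max_{2^j\le n<2^{j+1}}\Delta_n>t\Bigr)\le\frac{2\EE\Delta_{2^j}}{t}.
\]
Fix $\eta>0$. Summing over $j$ and using $\EE\Delta_n=o(\sqrt n)$ shows that
\[
\epsilon_b:=\PP\Bigl(\max_{n\le b}\Delta_n>\eta\sqrt b\Bigr)\to0\quad\text{as }b\to\infty .
\]
Let $N=2^j$, $L=\lceil\log j\rceil$ and $b=\lceil N/L\rceil$. Cut the sample into consecutive segments, ending a segment as soon as its $\Delta$ exceeds $\eta\sqrt b$ or its length exceeds $b$. The lengths are i.i.d., and each is at most $b$ with probability $\epsilon_b$. The first $2L$ segments therefore cover $X_1,\dots,X_N$, except with probability at most $\binom{2L}{L}\epsilon_b^L\le(4\epsilon_b)^L$. This is at most $j^{-2}$ for large $j$.

By \eqref{eq:tail}, $\max_{i\le N}\log w(X_i)=O(\log N)$ almost surely. Subadditivity and the Borel--Cantelli lemma now give, almost surely for large $j$,
\[
\max_{n\le N}\Delta_n\le2L\bigl(\eta\sqrt b+O(\log N)\bigr)\le3\eta\sqrt{N\log\log N}.
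\]
Since $\eta$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Corollary~\ref{cor:eff}}
Let $P^{(t)}=(1+tg)P$, with rate-distortion function $R_t$. By Jensen's inequality and \eqref{eq:kkt}, every $Q$ satisfies
\[
P^{(t)}\ell_{Q,\beta^*}\ge P^{(t)}\log\frac{w}{1+tg}-\log P[w\Phi_Q]\ge P^{(t)}\log w-O(t^2).
\]
Hence $R_t(D)\ge P^{(t)}\jmath-O(t^2)$, by \eqref{eq:gibbs} below.

The function $\beta\mapsto P^{(t)}\ell_{Q^*,\beta}-\beta D$ has derivative $O(t)$ at $\beta^*$. By Lemma~\ref{lem:slope}, it has an interior maximum, whose value is $P^{(t)}\jmath+O(t^2)$. At the maximizer, the channel proportional to $e^{-\beta\dist(x,y)}Q^*(dy)$ has distortion $D$, and its mutual information is at most this value. Thus $R_t(D)=R(D)+tP[g\jmath]+O(t^2)$.

The scores $g$ are dense among the centered functions in $L^2(P)$, so $\jmath-R(D)$ is the efficient influence function. An estimator that is asymptotically linear in the efficient influence function is regular and efficient \cite[Lemma~25.23]{vdv}. Theorem~\ref{thm:main}(b) says that NERD is such an estimator. \qed

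\subsection{Proof of Theorem~\ref{thm:finite}}
The first coordinates of $Z_1,\dots,Z_M$ are almost surely distinct. By piecewise linear interpolation in that coordinate, a network of width $M$ can send them to any $M$ points. So $\hR_{n,M}$ is the infimum of $\sup_\beta J_n(Q,\beta)$ over all $Q=\frac1M\sum_j\delta_{y_j}$. In particular $\hR_{n,M}\ge P_n\jmath-\Delta_n/n$, and Proposition~\ref{prop:over} gives both lower bounds. The claim about $\hR_n$ follows from \eqref{eq:sandwich}.

For the upper bounds we construct random choices of $Q$. For any law $Q'$, with $f=w\Phi_{Q'}$,
\begin{equation}
\ell_{Q',\beta^*}=\log w-\log f,\qquad
\partial_\beta\ell_{Q',\beta^*}-\bar\dist=\frac1f\int wK_y\bigl(\dist(\cdot,y)-\bar\dist\bigr)\,Q'(dy).
\label{eq:der}
\end{equation}
The last integral vanishes when $Q'=Q^*$.

\emph{Part (i).} Fix $\eta\in(0,1)$. Let $Q'$ be the empirical law of $M'=M-\lfloor\eta M/\sqrt n\rfloor$ i.i.d.\ draws from $Q^*$, independent of the data. For each $x$, $f(x)$ is an average of $M'\ge cn$ variables in $[0,w(x)]$ with mean one. Its variance is at most $w(x)/M'$, and $\PP(f(x)<1/2)\le e^{-M'/(8w(x))}$ by the Chernoff bound.

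Let $E=\{w\le n\}$. Call $i$ \emph{good} if $X_i\in E$ and $f(X_i)\ge1/2$, and \emph{bad} otherwise. By \eqref{eq:tail},
\begin{equation}
\EE\sum_{i\text{ bad}}\Bigl(1+\log^+\frac n{w(X_i)}\Bigr)\le CnP\min\{1,w/n\}=o(\sqrt n).
\label{eq:bad}
\end{equation}
With high probability the remaining $M-M'$ atoms suffice to put mass at least $1/n$ on every bad point. The resulting law $Q$ satisfies $J_n(Q,\beta)\le g(\beta)$ for all $\beta$, where
\[
g(\beta)=\frac{2\eta}{\sqrt n}+\frac1n\sum_{i\text{ good}}\ell_{Q',\beta}(X_i)+\frac1n\sum_{i\text{ bad}}\bigl(\log n+\beta\dist(X_i,X_i)\bigr)-\beta D .
\]
The expression $1-f+(f-1)^2$ is at least $-\log f$ for $f\ge1/2$, and it is positive for $f<1/2$. With \eqref{eq:bad}, this gives
\[
g(\beta^*)\le P_n\jmath+\frac{2\eta}{\sqrt n}+P_n[(1-f)\one_E]+P_n[(f-1)^2\one_E]+o_{\PP}(n^{-1/2}).
\]
The quadratic term has expectation at most $P[w\one_E]/M'=o(n^{-1/2})$. For the linear term, let $Y\sim Q^*$. By \eqref{eq:kkt}, $P[(1-wK_Y)\one_E]=P[wK_Y\one_{E^c}]-P(E^c)$. This is a $[0,1]$-valued variable minus its mean $P(E^c)$, so its second moment is at most $P(E^c)$. Hence
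\[
\EE\bigl(P_n[(1-f)\one_E]\bigr)^2=\frac{\EE\bigl(P_n[(1-wK_Y)\one_E]\bigr)^2}{M'}\le\frac{P(E^c)+P[w\one_E]/n}{M'}=o(1/n).
\]

Next we bound $g'(\beta^*)$. Since $K_y(\dist-\bar\dist)^2\le C(1+\bar\dist^2)$, the integral in \eqref{eq:der} has second moment at most $Cw(x)\log^2n/n$ for $x\in E$. By \eqref{eq:tail}, $P[\sqrt w\,\one_E]=O(\log n)$ and $\max_{i\le n}\bar\dist(X_i)=O_{\PP}(\log n)$. Together with \eqref{eq:bad}, these bounds give $g'(\beta^*)=O_{\PP}(n^{-1/2}\log^2n)$.

With high probability $Q'$ lies in the neighborhood of Lemma~\ref{lem:slope}(i) and all samples in $B_0$ are good. Lemma~\ref{lem:slope}(ii) then yields $\sup g\le P_n\jmath+2\eta n^{-1/2}+o_{\PP}(n^{-1/2})$. Since $\eta$ is arbitrary, (i) follows.

\emph{Part (ii).} By Lemma~\ref{lem:loc}, $Q^*$ is supported in a cube. The Hilbert curve is a $1/m$-H\"older map from $[0,1]$ onto this cube, and it has a Borel right inverse. Lift $Q^*$ to $[0,1]$ and cut the lifted law at its quantiles, splitting atoms if necessary. This gives $Q^*=\frac1M\sum_jQ_j$, where the support of $Q_j$ has diameter at most $Cs_j^{1/m}$ and $\sum_js_j\le1$.

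Draw $Y_j\sim Q_j$ independently of each other and of the data, and let $Q'=\frac1M\sum_j\delta_{Y_j}$. For every $1$-Lipschitz $\varphi$,
\begin{equation}
\EE(Q'\varphi-Q^*\varphi)^2\le\frac C{M^2}\sum_js_j^{2/m}\le C\epsilon_M,\qquad\epsilon_M:=M^{-1-2/\max\{m,2\}}.
\label{eq:strat}
\end{equation}
In particular $Q'\to Q^*$ weakly in probability. On the support of $P$, the function $f$ lies between positive constants, and $\EE P(f-1)^2\le C\epsilon_M$ by \eqref{eq:strat}. Since $Q_j\ll Q^*$, the equality in \eqref{eq:kkt} gives $Pf=1$ almost surely. Thus
\[
J_n(Q',\beta^*)-P_n\jmath\le-(P_n-P)(f-1)+CP_n(f-1)^2=O_{\PP}\bigl(\sqrt{\epsilon_M/n}+\epsilon_M\bigr).
\]
By \eqref{eq:der} and \eqref{eq:strat}, $\partial_\beta J_n(Q',\beta^*)=O_{\PP}(n^{-1/2}+\epsilon_M^{1/2})$. Lemma~\ref{lem:slope} now gives $\hR_{n,M}\le P_n\jmath+O_{\PP}(1/n+\epsilon_M)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
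Convolutions and Fourier coefficients are taken on the torus $\RR^m/\mathbb Z^m$. For $j\ge1$ let $S_j=\{\xi\in\mathbb Z^m:2^{j-1}\le\|\xi\|_\infty<2^j\}$ and $N_j=|S_j|\asymp2^{jm}$. By the Salem--Zygmund bound for random signs \cite[Ch.~6]{kahane}, there are $\varepsilon_\xi=\varepsilon_{-\xi}\in\{\pm1\}$ such that
\[
T_j(x)=\sum_{\xi\in S_j}\varepsilon_\xi e^{2\pi i\xi\cdot x}\quad\text{satisfies}\quad\|T_j\|_\infty\le C\sqrt{jN_j}.
\]
Put $\lambda_j=c_0j^{-2}2^{-j}N_j^{-1/2}$ and $\kappa=\sum_j\lambda_jT_j$. Since $\|\nabla T_j\|_\infty\le C2^j\|T_j\|_\infty$, the function $\kappa$ is Lipschitz. It has mean zero, and $|\kappa|\le1/2$ for small $c_0$. Define
\[
\dist_0=\log\frac2{1+\kappa},\qquad\dist(x,y)=\dist_0(x-y)+\bigl(\|x-y\|-\sqrt m\bigr)_+ .
\]
For $x\in[0,1]^m$, reducing $y$ modulo $\mathbb Z^m$ removes the second term and preserves the first. So it suffices to consider laws $Q$ on $[0,1]^m$.

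By Jensen's inequality the uniform law minimizes $P\ell_{Q,\beta}$, with value $F(\beta)=-\log\int e^{-\beta\dist_0}$. The function $F$ is smooth and $F''<0$. Take $D=F'(1)$. Then $R(D)=F(1)-F'(1)>0$, and $R$ is finite at $F'(2)<D$, so Assumption~\ref{as} holds. We have $\beta^*=1$, and on the cube $w=2$ and $w\Phi_Q=1+\kappa*Q$.

\emph{Part (i).} Choose $j$ with $2^j\asymp n^{1/(2m+2)}$, so that $N:=N_j\asymp n^\alpha$ and $2^jN\asymp\sqrt n$. Let $\tau=(\log n)^{-6}$ and set
\[
v=\frac{\tau}{\lambda_j}T_j*P_n,\qquad\kappa_\beta=e^{F(\beta)-\beta\dist_0}-1,\qquad u_\beta=\kappa_\beta*v .
\]
Note that $\kappa_1=\kappa$. A real trigonometric polynomial $\varphi$ with spectrum in $S_j$ has mean zero and $\|\varphi\|_\infty\le\sqrt N\|\varphi\|_2$. Since $N\log n=o(n)$, Bernstein's concentration inequality gives
\[
|\varphi*P_n(x)|\le C\|\varphi\|_2\sqrt{(\log n)/n}
\]
except with probability $n^{-C'}$, where $C'$ can be made as large as we wish by increasing $C$.

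Apply this to $T_j$, $\kappa_\beta*T_j$ and $\partial_\beta\kappa_\beta*T_j$, for $\beta\in[1/2,2]$. The first has $L^2$ norm $\sqrt N$. The other two have $L^2$ norm at most $C2^{-j}$ by Parseval's identity, since $\kappa_\beta$ and $\partial_\beta\kappa_\beta$ are uniformly Lipschitz. All three have derivatives in $(x,\beta)$ bounded by a power of $n$. A union bound over a grid of polynomial size shows that, with high probability and for all $\beta\in[1/2,2]$,
\[
\|v\|_\infty\le C\tau(\log n)^{5/2}<1,\qquad
\|u_\beta\|_\infty+\|\partial_\beta u_\beta\|_\infty\le\epsilon:=C\tau(\log n)^{5/2}\sqrt{N/n}.
\]
Also $P_nu_1=\tau\sum_{\xi\in S_j}|\widehat{P_n}(\xi)|^2$. The sum has mean $N/n$ and variance at most $2N/n^2$, so $P_nu_1\ge\tau N/(2n)$ with high probability.

Let $Q$ have density $1+v$ on the cube. For $\beta\in[1/2,2]$,
\begin{align*}
J_n(Q,\beta)&=F(\beta)-\beta D-P_n\log(1+u_\beta)\\
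&\le R(D)-c(\beta-1)^2-\frac{\tau N}{2n}+\epsilon|\beta-1|+\epsilon^2\ \le\ R(D)-\frac{\tau N}{2n}+C\epsilon^2 .
\end{align*}
As $\epsilon\to0$, the first line shows that $J_n(Q,\cdot)$ is eventually larger at $1$ than at $1/2$ and $2$. By concavity, it is maximized in $[1/2,2]$ and tends to $-\infty$. Since $\epsilon^2=o(\tau N/n)$, Lemma~\ref{lem:slope}(iii) proves (i).

\emph{Part (ii).} Lemma~\ref{lem:lik}, applied to the family $\{1+\kappa(\cdot-y)\}$, gives, uniformly in $Q$,
\[
J_n(Q,1)-R(D)=-P_n\log(1+\kappa*Q)\ge-\tfrac12P\log(1+\kappa*Q)-O_{\PP}(n^{\alpha-1}).
\]
Moreover $-P\log(1+\kappa*Q)\ge c\|\kappa*Q\|_2^2$. We bound this norm by the Cassels--Montgomery argument \cite[Ch.~5]{mont}. Suppose $Q$ has at most $M$ atoms, and let $j$ be least with $2^{jm}\ge2M$. The product Fej\'er kernel $\mathsf F$ of order $2^j$ is nonnegative and equals $2^{jm}$ at zero. Its Fourier coefficients lie in $[0,1]$ and vanish for $\|\xi\|_\infty\ge2^j$. Hence
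\[
\sum_{\|\xi\|_\infty<2^j}|\widehat Q(\xi)|^2\ge\iint\mathsf F(y-y')\,Q(dy)Q(dy')\ge\frac{2^{jm}}M\ge2 .
\]
The zero frequency contributes one, and $\lambda_j$ is decreasing. Therefore $\|\kappa*Q\|_2^2\ge\lambda_j^2\ge cM^{-1-2/m}(\log2M)^{-4}$. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:kkt}]
The joint laws that are feasible in \eqref{eq:RD} are tight, by the growth of $\rho$. Mutual information and expected distortion are weakly lower semicontinuous, so an optimal channel exists. Let $Q^*$ be its output law. The Gibbs variational formula reads
\[
P\ell_{Q,\beta}=\min_{P_{Y|X}}\bigl\{D_{\mathrm{KL}}(P_{X,Y}\|P\otimes Q)+\beta\,\EE\dist(X,Y)\bigr\}.
\]
When this is finite, the unique minimizer is proportional to $e^{-\beta\dist(x,y)}Q(dy)$. Consequently
\begin{equation}
\inf_QP\ell_{Q,\beta}=\inf_{t\ge0}\{R(t)+\beta t\}.
\label{eq:gibbs}
\end{equation}
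The quantity $P\ell_{Q^*,\beta}$ is finite, and it tends to zero as $\beta\downarrow0$ by dominated convergence. So $\inf R=0<R(D)$. The convex function $R$ therefore has a supporting line at $D$ of slope $-\beta^*<0$. For the optimal channel,
\[
R(D)+\beta^*D=\inf_QP\ell_{Q,\beta^*}\le P\ell_{Q^*,\beta^*}\le I(X;Y)+\beta^*\EE\dist(X,Y)\le R(D)+\beta^*D .
\]
Equality holds throughout. Hence $Q^*$ is a minimizer, the channel is $w(x)K_y(x)Q^*(dy)$, and $P\bar\dist=D$. The relative entropy of this conditional law with respect to $Q^*$ is $\log w-\beta^*\bar\dist$, which is therefore nonnegative.

Comparing $Q^*$ with $(1-t)Q^*+t\delta_y$ gives $t^{-1}P\log(1-t+twK_y)\le0$. Fatou's lemma as $t\downarrow0$ yields $P[wK_y]\le1$. The $Q^*$-average of $P[wK_y]$ is one, which proves \eqref{eq:kkt}.
\end{proof}

\begin{lemma}[Maximization over the Slope]\label{lem:slope}
\leavevmode
\begin{enumerate}
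\item[(i)] There are a ball $B_0$ with $P(B_0)>0$, a weak neighborhood $\mathcal U$ of $Q^*$, and $\delta_0\in(0,\beta^*)$ such that $\partial_\beta^2\ell_{Q,\beta}(x)\le-c$ and $w(x)\Phi_Q(x)\ge1/2$ whenever $x\in B_0$, $Q\in\mathcal U$ and $|\beta-\beta^*|\le\delta_0$.
\item[(ii)] Let $g$ be concave on $[0,\infty)$, and differentiable and $c$-strongly concave on $[\beta^*-\delta_0,\beta^*+\delta_0]$. If $|g'(\beta^*)|<c\delta_0$, then $g$ has its maximum inside that interval, $g(\beta)\to-\infty$ as $\beta\to\infty$, and $\sup g\le g(\beta^*)+g'(\beta^*)^2/(2c)$.
\item[(iii)] If $J_n(Q,\beta)\to-\infty$ as $\beta\to\infty$, then $\hR_n\le\sup_\beta J_n(Q,\beta)$. This part uses only the continuity and nonnegativity of $\dist$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The quantity $-\partial^2_\beta\ell_{Q,\beta}(x)$ is the variance of $\dist(x,Y)$ under the law proportional to $e^{-\beta\dist(x,y)}Q(dy)$. It is jointly continuous in $(x,\beta,Q)$ for $\beta>0$, as is $\Phi_Q(x)$. If it vanished $P$-almost everywhere at $(\beta^*,Q^*)$, the optimal channel would not depend on $x$, and $R(D)$ would be zero. So it is positive at some point of the support of $P$, and continuity gives the claim.

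(ii) The derivative is positive at $\beta^*-\delta_0$ and negative at $\beta^*+\delta_0$. Between these points, $g(\beta^*+t)\le g(\beta^*)+tg'(\beta^*)-ct^2/2$.

(iii) Piecewise linear functions of the first latent coordinate generate laws that approximate any finitely supported law. So there are networks with $Q_{\theta_j}\to Q$ weakly, and then $J_n(Q_{\theta_j},\cdot)\to J_n(Q,\cdot)$ uniformly on compact intervals. Choose $\beta_1$ with $J_n(Q,\beta_1)<0=J_n(Q,0)$. By concavity, for large $j$ all the suprema may be restricted to $[0,\beta_1]$, so they converge.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let $\mu$ be a probability law and let $Q$ minimize $\mu\ell_{Q,\beta^*}$, with finite value. There are $C$ and $r_0$, depending only on $m,\dist,\beta^*$, such that for every $k$,
\[
\mu[\one_{I_k}/\Phi_Q]\le C,\qquad Q(I_k)\le2\sum_{j:\|j-k\|\le r_0}\mu(I_j).
\]
\end{lemma}
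\begin{proof}
As in the proof of \eqref{eq:kkt}, $\mu[K_y/\Phi_Q]\le1$ for all $y$, with equality $Q$-almost everywhere. Taking $y=k$ and using the lower bound in \eqref{eq:kernel} proves the first claim. That claim and the upper bound in \eqref{eq:kernel} give a fixed $r$ such that the set $\{x:\|x-y\|>r\}$ contributes at most $1/2$ to $\mu[K_y/\Phi_Q]$, for every $y$. Hence
\[
\tfrac12Q(I_k)\le\int_{I_k}\int_{\|x-y\|\le r}\frac{K_y(x)}{\Phi_Q(x)}\,\mu(dx)\,Q(dy).
\]
By Fubini's theorem, the right side is at most the $\mu$-measure of the closed $r$-neighborhood of $I_k$.
\end{proof}

\begin{lemma}[Mixture Likelihood Bound]\label{lem:lik}
Let $\mathcal G$ be a family of functions with values in $[1/e,e]$ and $\mu$-mean one. Suppose $A\ge e$ and the covering numbers of $\mathcal G$ in the supremum norm are at most $C_0(A/\epsilon)^m$ for $0<\epsilon\le A$. Let $\mathcal F$ be the set of mixtures of $\mathcal G$, and let $U_1,\dots,U_N$ be i.i.d.\ with law $\mu$. Then
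\[
\EE\sup_{f\in\mathcal F}\sum_{i=1}^N\log f(U_i)\le\EE\sup_{f\in\mathcal F}\sum_{i=1}^N\Bigl(\log f(U_i)-\tfrac12\mu\log f\Bigr)\le C(A^2N)^\alpha ,
\]
where $C$ depends only on $C_0$ and $m$.
\end{lemma}
\begin{proof}
Put $u=\log f$ and $v=u+u^2/16$, and let $\mu_N$ be the empirical law. Since $e^u\ge1+u+u^2/4$ on $[-1,1]$, we have $\mu u\le-\mu u^2/4$. This proves the first inequality. Using $v^2\le2u^2$, it also gives
\[
\mu_Nu-\tfrac12\mu u\le(\mu_N-\mu)v-\tfrac1{16}(\mu_N+\mu)u^2\le(\mu_N-\mu)v-\tfrac1{32}(\mu_N+\mu)v^2 .
\]
Symmetrizing with an independent copy of the sample and random signs $\varepsilon_i$, we bound the second expectation by
\begin{equation}
2\,\EE\sup_v\sum_{i=1}^N\Bigl(\varepsilon_iv(U_i)-\tfrac1{32}v(U_i)^2\Bigr).
\label{eq:offset}
\end{equation}
Condition on the sample and put $s=2m/(m+2)<2$. The convex hull theorem \cite[Thm.~2.6.9]{vdvw} states that if a class with envelope $A$ has $L^2$ covering numbers at most $C_0(A/\epsilon)^m$, then its closed convex hull has logarithmic covering numbers at most $C(A/\epsilon)^s$, with $C=C(C_0,m)$. We apply it in $L^2(\mu_N)$. The same bound holds for the functions $v$, because $v$ is a Lipschitz function of $f$.

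Let $v_0$ be the point nearest to $v$ in a minimal $\eta$-net. Then $\mu_Nv^2\ge\frac12\mu_Nv_0^2-\eta^2$. For each point of the net,
\[
\EE\exp\Bigl\{\tfrac1{32}\sum_i\bigl(\varepsilon_iv_0(U_i)-\tfrac1{64}v_0(U_i)^2\bigr)\Bigr\}\le1 .
\]
So the expected maximum of these sums over the net is at most $C(A/\eta)^s$. Dudley's entropy bound gives
\[
\EE\sup_v\sum_i\varepsilon_i(v-v_0)(U_i)\le C\sqrt N\int_0^\eta(A/\epsilon)^{s/2}\,d\epsilon\le C\sqrt N\,\eta\,(A/\eta)^{s/2}.
\]
Thus \eqref{eq:offset} is at most $C\{(A/\eta)^s+N\eta^2\}$. Choose $\eta$ to make the two terms equal. Their common value is $(A^2N)^{s/(2+s)}$, and $s/(2+s)=\alpha$.
\end{proof}

\begin{lemma}\label{lem:seq}
For a summable family $(b_k)$ in $[0,1]$, the following are equivalent: $k^2b_{(k)}\to0$; $\ \sum_{k:b_k\le t}b_k=o(\sqrt t)$ as $t\downarrow0$; and $\sum_k\psi(sb_k)=o(\sqrt s)$ as $s\to\infty$.
\end{lemma}
\begin{proof}
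Let $\nu_j=\#\{k:2^{-j-1}<b_k\le2^{-j}\}$. The first statement says that $\#\{k:b_k>t\}=o(t^{-1/2})$. Each statement implies $\nu_j=o(2^{j/2})$, by keeping only the terms in one dyadic class. Conversely, $\nu_j=o(2^{j/2})$ implies each statement by summing geometric series. For the third, this uses $\gamma<1/2<1-\gamma$.
\end{proof}

\end{document}
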